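# A Short Proof of a Corrected Identifiability Theorem for Altruism and Intrinsic Rewards

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent's behaviour mixes what it wants for itself with what it wants for others. Villin and Dimitrakakis claim that observing each agent in two groups separates these motives if and only if a rank condition holds. We show that both directions of this claim are false, so it cannot be proved at full strength. We then prove a corrected theorem by three short steps of linear algebra. It reaches the same conclusion, for any group size, from an augmented rank condition and two non-degeneracy conditions. For two players, or under strong entropy regularisation, these hypotheses hold in almost every game with enough states and actions.

## 1 Introduction

Multi-agent inverse reinforcement learning asks which rewards explain the behaviour of interacting agents. When agents care about one another, an answer must say both what each agent values and how much weight it gives to its partners.

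Villin and Dimitrakakis [6] propose to answer this by moving agents between groups. Their main theorem states that a rank condition from single-agent theory characterises when this succeeds. That condition compares two environments with a *common* reward. An altruist's reward, however, changes with its partners, and the change is unknown. Accounting for this change alters the statement and also leads to a short proof.

**Contributions.**

1. We prove a corrected theorem (Section 5.3). Its proof uses only the soft Bellman equation and needs no preliminary theory for known altruism. It handles all changes of rewards, altruism and values at once.
2. We refute both directions of [6, Theorem 1] with explicit two-player games (Section 5.4).
3. We show that the original statement still holds almost everywhere for groups of size $n$ with at least three actions and $2n+1$ states, provided $n=2$ or regularisation is strong (Section 5.4).

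All proofs are in Appendix A. None uses a result of [6].

## 2 Related Work

*Single-agent identifiability.* Cao, Cohen and Szpruch [1] describe all rewards that explain an entropy-regularised policy, and identify rewards by comparing two environments. Rolland et al. [4] express this comparison as a rank condition. The first step of our proof is their argument with a free function of the state added. Establishing a rank condition through one non-vanishing minor is a standard device, used in this area by Schlaginhaufen and Kamgarpour [5].

*Games.* The altruism model and the use of multiple groups are due to [6], the closest work. Liu and Lin [2] study how variation in rivals' policies identifies one player's payoff. They note that a payoff term independent of the player's own action is visible only through continuation values. The altruistic term is of this kind. Here it is also a product of two unknowns, which our second step addresses.

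## 3 Preliminaries

**Markov games.** An $n$-player game, $n\ge2$, has finite sets of states $\mathcal S$ and individual actions $\mathcal A$, and a discount $\gamma\in[0,1)$. Its kernel $\mathcal T(s'\mid s,\mathbf a)$ is invariant under permuting the players. Each player maximises the discounted sum of its reward and $1/\beta$ times its policy's entropy $\mathcal H$. The quantities $\mathcal T$, $\gamma$ and $\beta>0$ are known.

**Agents and groups.** There are $n+1$ agents, and a group $g$ consists of $n$ of them. Agent $i\in g$ plays a policy $\pi_{g,i}$. Let $\mathcal T^{g,i}_a$ be the transition matrix when $i$ plays $a$ and its partners follow their policies, and put
$$L^{g,i}_a=I-\gamma\mathcal T^{g,i}_a .$$

**Optimality.** A joint policy is a quantal response equilibrium (QRE) if each member's policy is optimal against the others from every state. We do not assume that QREs are unique.

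We use one standard fact [1, Section 2 and Theorem 1]. A finite regularised decision problem with reward $f$ and transition matrices $\mathcal T_a$ has a unique optimal policy. A policy $\pi$ is optimal if and only if it is positive and, for some $V\in\mathbb R^{\mathcal S}$,
$$\beta^{-1}\log\pi(a\mid\cdot)=f(\cdot,a)-(I-\gamma\mathcal T_a)V\qquad\text{for all }a. \tag{1}$$

## 4 Problem Formulation

### 4.1 Altruism-Structured Rewards

As in [6], agent $i$ has an intrinsic reward $r_i(s,a)$ and an altruism level $\lambda_i$. With $\mu_i=\lambda_i/(n-1)$, its reward in group $g$ is
$$R_{g,i}(s,\mathbf a)=r_i(s,a_i)+\mu_i\sum_{k\in g\setminus i}r_k(s,a_k).$$

### 4.2 Objective

We observe one QRE for each of several groups, with every agent appearing in at least two. A candidate $(\tilde r,\tilde\lambda)$ is *consistent* if all observed policies are also QREs under it. Altruism is *identified* if every consistent candidate has $\tilde\lambda=\lambda$. Rewards are *identified up to constants* if every consistent candidate has $\tilde r_i-r_i$ constant for each $i$.

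We allow arbitrary real candidates, which only strengthens the positive results. The negative results use arbitrarily small perturbations. They therefore persist under bounds such as those of [6] whenever the true parameters lie strictly inside the bounds.

## 5 Identifying Altruism and Intrinsic Rewards

### 5.1 QRE Policies

Call $y_{g,k}(s)=\sum_a\pi_{g,k}(a\mid s)\,r_k(s,a)$ the *payoff* of $k$ in $g$. By (1), a positive joint policy is a QRE exactly when each $i\in g$ has a vector $V_{g,i}$ with
$$\beta^{-1}\log\pi_{g,i}(a\mid\cdot)=r_i(\cdot,a)+\mu_i\sum_{k\in g\setminus i}y_{g,k}-L^{g,i}_aV_{g,i}\qquad\text{for all }a. \tag{2}$$

For two groups $g,g'$ containing $i$, the rank condition of [6] is
$$\operatorname{rank}\big(L^{g,i}_a\ \ L^{g',i}_a\big)_{a\in\mathcal A}=2|\mathcal S|-1, \tag{R}$$
with one block row per action. (One factor $\gamma$ is missing from the display in [6, Corollary 1]. We follow the matrix in its proof.) Their Theorem 1 reads as follows.

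> **Claim.** Let each agent $i$ be observed in two groups $g_i,g_i'$. Altruism is identified, and rewards are identified up to constants, if and only if (R) holds for every $(i,g_i,g_i')$.

### 5.2 Known Altruism

One obstruction is present even when $\lambda$ is known: changes to different agents' rewards may cancel. It is excluded by the following *mixing condition* on $z\in\mathbb R^{n+1}$:
$$z_i+\mu_i\sum_{k\in g\setminus i}z_k=0\ \text{ for all observed }g\text{ and }i\in g\quad\Longrightarrow\quad z=0. \tag{M}$$

**Proposition 1.** *If $|\mathcal S|\ge2$, then (M) is necessary for identifying rewards up to constants, even with known altruism. It holds whenever $-1<\lambda_i<n-1$ for all $i$. For $n=2$, it fails exactly at $\lambda=(-1,-1,-1)$.*

### 5.3 Latent Altruism

The altruistic term in (2) is an unknown function of the state. We give it its own block column:
$$\operatorname{rank}\big(L^{g,i}_a\ \ L^{g',i}_a\ \ I\big)_{a\in\mathcal A}=3|\mathcal S|-2. \tag{R+}$$
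Constant vectors always contribute two dimensions to the kernel. Hence (R+) says that *if $L^{g,i}_au-L^{g',i}_av$ does not depend on $a$, then $u$ and $v$ are constant*. In particular, (R+) implies (R).

Changing a partner must also change what there is to care about. Two distinct groups have the form $g=B\cup\{p\}$ and $g'=B\cup\{q\}$, where $B=g\cap g'$. We require that
$$y_{g,p},\ y_{g',q}\ \text{ are linearly independent modulo }\ K=\operatorname{span}\{\mathbf 1,\ y_{g,j},\ y_{g',j}:j\in B\}. \tag{P}$$

**Theorem 1.** *Suppose that*

1. *for every observed $g$ and every $i\in g$, (R+) holds with some other observed $g'\ni i$;*
2. *every agent belongs to two observed groups that satisfy (P).*

*Then all altruism levels are identified. The intrinsic rewards are identified up to constants if and only if (M) holds.*

**Intuition.** Condition (R+) leaves only shifts of the rewards that depend on the state alone. A wrong altruism level then creates two independent errors, one for each of the exchanged partners $p$ and $q$. Their own behaviour forces the shifts of $p$ and $q$ into a single direction, which cannot absorb both errors.

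### 5.4 The Original Rank Condition

The Claim fails in both directions. Moreover, in Theorem 1 one can neither weaken (R+) to (R) nor drop (P).

**Proposition 2.** *For all $\gamma\in(0,1)$ and $\beta>0$, there are instances with all groups observed in which:*

- *(a) $n=2$, (R) and (P) hold for all pairs, and (M) holds, yet neither altruism nor rewards up to constants are identified;*
- *(b) $n$ is arbitrary, (R+) holds for all pairs, and (M) holds, yet every altruism vector is consistent;*
- *(c) $n=2$ and (R) fails for agent 1, yet altruism is identified and rewards are identified up to constants.*

Part (a) locates the gap in [6]. The argument there excludes compensation through values and through rewards one at a time. The example uses the two together.

In the following regimes, such failures are exceptional. Let $\Theta$ be the polytope of triples $(\mathcal T,r,\lambda)$, with $r$ and $\lambda$ in fixed compact boxes with non-empty interior.

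**Proposition 3.** *Let $\gamma\in(0,1)$, $|\mathcal A|\ge3$ and $|\mathcal S|\ge2n+1$. Suppose that $n=2$, or that $\beta$ is below a positive threshold depending only on $\Theta$ and $\gamma$. For Lebesgue-almost every point of $\Theta$ and every choice of QREs, (R+) and (P) hold for all pairs and (M) holds. Both sides of the Claim are then true.*

## 6 Conclusion

Regrouping agents can separate altruism from intrinsic rewards, but the single-agent rank condition does not characterise when it does. A corrected statement has a short, elementary proof. Its hypotheses (R+) and (P) are sufficient rather than necessary, and together they require at least three actions. We leave open the case of two actions, and whether Proposition 3 holds for all $\beta$ when $n\ge3$. Our results do not concern the algorithms or experiments of [6].

## A Omitted Proofs

### Proof of Proposition 1

If $z\ne0$ solves the system in (M), add $z_if(s)$ to each $r_i$, where $f$ is non-constant. No observed $R_{g,i}$ changes, so rewards are not identified up to constants.

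Suppose that $-1<\lambda_i<n-1$ for all $i$, so that $\nu_i=\mu_i/(1-\mu_i)>-1/n$. With $Z=\sum_{k\in g}z_k$, the equations of group $g$ read $z_i=-\nu_iZ$. Summing gives $(1+\sum_{i\in g}\nu_i)Z=0$. Thus $Z=0$, and $z$ vanishes on every observed group.

For $n=2$ all three pairs are observed, and the system is $z_i=-\lambda_iz_k$ for all $k\ne i$. If one coordinate vanishes, all do. Otherwise every $\lambda_i$ is non-zero, so all coordinates are equal and every $\lambda_i=-1$. In that case $z=(1,1,1)$ is a solution. ∎

### Proof of Theorem 1

Let $(\tilde r,\tilde\lambda)$ be consistent, with weights $\tilde\mu_i$ and payoffs $\tilde y_{g,k}$. Put $\delta_i=\tilde\mu_i-\mu_i$.

**Step 1: rewards differ by functions of the state.** Subtracting the two versions of (2) gives
$$(\tilde r_i-r_i)(\cdot,a)+\sum_{k\in g\setminus i}\big(\tilde\mu_i\tilde y_{g,k}-\mu_iy_{g,k}\big)=L^{g,i}_aw_{g,i},\qquad w_{g,i}=\tilde V_{g,i}-V_{g,i}. \tag{3}$$
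Hence $L^{g,i}_aw_{g,i}-L^{g',i}_aw_{g',i}$ does not depend on $a$, and (R+) makes every $w_{g,i}$ constant. By (3), $\tilde r_i-r_i$ is then a function $x_i$ of the state alone. So $\tilde y_{g,k}=y_{g,k}+x_k$, and
$$x_i+\tilde\mu_i\sum_{k\in g\setminus i}x_k+\delta_i\sum_{k\in g\setminus i}y_{g,k}\quad\text{is constant.} \tag{4}$$

**Step 2: altruism levels agree.** Fix $i$, and take groups $g=B\cup\{p\}$ and $g'=B\cup\{q\}$ that satisfy (P), with $i\in B$. Write $\equiv$ for equality modulo $K$, and let $Z=\sum_{j\in B}x_j$.

For $p$ and $q$, (4) gives $x_p\equiv-\tilde\mu_pZ$ and $x_q\equiv-\tilde\mu_qZ$. For $j\in B$, it gives
$$\begin{aligned}(1-\tilde\mu_j)x_j+\tilde\mu_j(Z+x_p)+\delta_j\,y_{g,p}&\equiv0,\\ (1-\tilde\mu_j)x_j+\tilde\mu_j(Z+x_q)+\delta_j\,y_{g',q}&\equiv0.\end{aligned} \tag{5}$$
If some $j\in B$ has $\tilde\mu_j=1$, take (5) for that $j$. Otherwise divide (5) by $1-\tilde\mu_j$ and sum over $B$. Either way, we obtain scalars $\kappa,\sigma,\tau$ with $(\kappa,\sigma)\ne(0,0)$ and
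$$\kappa Z+\sigma(Z+x_p)+\tau y_{g,p}\equiv0\equiv\kappa Z+\sigma(Z+x_q)+\tau y_{g',q}.$$

If $\tau\neq0$, both payoffs are multiples of $Z$ modulo $K$, contrary to (P). So $\tau=0$. It follows that $x_p\equiv x_q$: subtract the two relations if $\sigma\ne0$, and note that $Z\equiv0$ if $\sigma=0$. Subtracting the two lines of (5) for $j=i$ now leaves $\delta_i(y_{g,p}-y_{g',q})\equiv0$. By (P), $\delta_i=0$.

**Step 3: the shifts are constant.** Since $\delta=0$, (4) shows that $z_i=x_i(s)-x_i(s')$ solves the system in (M) for any states $s,s'$. Under (M), every $x_i$ is therefore constant. The converse is Proposition 1, as (P) forces $|\mathcal S|\ge3$. ∎

### Proof of Proposition 2

We begin with three observations.

*Best responses are analytic.* The optimal value in (1) solves $V=\beta^{-1}\log\sum_a\exp\big(\beta(f(\cdot,a)+\gamma\mathcal T_aV)\big)$. The Jacobian of this equation in $V$ is $I-\gamma\mathcal T^\pi$, where $\mathcal T^\pi$ is the transition matrix under the optimal policy. This Jacobian is invertible. By the implicit function theorem, the optimal policy is analytic in $\beta f$ and the transitions.

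*Simple egoists.* An agent with $\lambda_i=0$ and $r_i=\beta^{-1}\log\pi_i$ plays $\pi_i$ in every group, since (2) holds with $V=0$. Its payoff is $\eta_i(s)=-\mathcal H(\pi_i(\cdot\mid s))/\beta$.

*Stay-or-reset games.* Let the state stay put with probability $\theta(\mathbf a)$, and otherwise be redrawn uniformly. If the entries of $u$ sum to zero, then
$$(L^{g,i}_au)(s)=\big(1-\gamma\theta_{g,i}(s,a)\big)u(s),$$
where $\theta_{g,i}$ averages $\theta$ over the partners' actions.

In the *quadratic game*, the actions are at least three distinct numbers in $[-1,1]$, and $\theta(\mathbf a)=(\frac1n\sum_ka_k)^2$. Then $n^2\theta_{g,i}(s,a)=a^2+2a\,m_{g,i}(s)+c_{g,i}(s)$, where $m_{g,i}$ is the expected sum of the partners' actions.

Suppose that $L^{g,i}_au-L^{g',i}_av$ does not depend on $a$. Subtracting constants, assume that $u$ and $v$ each sum to zero. Comparing the coefficients of $a^2$ and $a$ gives
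$$u=v,\qquad \big(m_{g,i}(s)-m_{g',i}(s)\big)u(s)=0\ \text{ for all }s. \tag{6}$$
Thus (R+) holds in the quadratic game whenever $m_{g,i}$ and $m_{g',i}$ differ at every state.

**Part (a).** Take the stay-or-reset game with $\mathcal S=\{0,1,2,3\}$, $\mathcal A=\{-1,0,1\}$ and $\theta(a,b)=(2+ab)/4$. Let the agents be simple egoists with the following policies.

| Agent $i$ | $8\pi_i$ in state $i$ | $8\pi_i$ elsewhere | Mean action $m_i$ |
|---|---|---|---|
| 1 | $(1,4,3)$ | $(2,2,4)$ | $1/4$ |
| 2 | $(3,4,1)$ | $(4,2,2)$ | $-1/4$ |
| 3 | $(2,4,2)$ | $(3,2,3)$ | $0$ |

The two distributions in each row have different entropies. So $\mathbf 1,\eta_1,\eta_2,\eta_3$ are independent, which gives (P). Condition (M) holds because $\lambda=0$.

An agent paired with $k$ has $\theta_{g,i}(s,a)=\frac12+\frac14am_k$. Suppose that $L^{g,i}_au=L^{g',i}_av$ for all $a$. At $a=0$ the two matrices are equal and invertible, so $u=v$. At $a=1$ the distinct means force $u$ to be constant. Hence (R) holds.

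For any $t$, replace $(r_1,0)$ by $(r_1-t\eta_2,\,t)$. The egoists 2 and 3 are unaffected. Agent 1's equation (2) in group $\{1,2\}$ is unchanged. In group $\{1,3\}$, it gains the term $t(\eta_3-\eta_2)$. As $m_3=0$, its matrices $L_a$ there all equal one invertible matrix $L$, and $V=tL^{-1}(\eta_3-\eta_2)$ absorbs the term. So every $t$ is consistent, and $t\eta_2$ is non-constant for $t\ne0$.

**Part (b).** In the quadratic game, take $\lambda=0$ and $r_i(s,a)=r_0+\varepsilon_ia$ with distinct $\varepsilon_i$. The policies $\pi_i(a\mid s)\propto e^{\beta\varepsilon_ia}$ have constant payoffs. They therefore satisfy (2), with constant values, under every altruism vector. Their mean actions are distinct, so (6) gives (R+).

**Part (c).** Use the quadratic game with $\mathcal A=\{-1,0,1\}$ and $\mathcal S=\mathcal S_0\cup\{+,-\}$, where $\mathcal S_0=\{0,1,2,3\}$. Take the policies of the table, except that $\pi_2$ copies $\pi_3$ at the states $\pm$. Define $\eta_i$ from these policies as before. Agents 1 and 3 are simple egoists, while
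$$\lambda_2=\varepsilon\ne0,\qquad r_2=\beta^{-1}\log\pi_2-\varepsilon\eta_1.$$

Agent 2 plays $\pi_2$ with agent 1. As $\varepsilon\to0$, its policy with agent 3 tends to $\pi_2$, and both its payoffs tend to $\eta_2$. For small $\varepsilon$, therefore:

- (R+) holds for agents 2 and 3, by (6);
- (P), with all functions restricted to $\mathcal S_0$, holds for the two groups containing agent 1 and for the two containing agent 3.

Let $u=\mathbf 1_{\{+\}}-\mathbf 1_{\{-\}}$. Agent 1's two partners behave identically on the support of $u$. Hence $L^{\{1,2\},1}_au=L^{\{1,3\},1}_au$ for all $a$, and (R) fails for agent 1.

Now take a consistent candidate. As in Step 1, $x_2=\tilde r_2-r_2$ and $x_3=\tilde r_3-r_3$ depend only on the state. Define $x_1$ as the average of $\tilde r_1-r_1$ under $\pi_1$, which agent 1 plays in both groups. Then (4) holds for agents 2 and 3. By (6), each $w_{g,1}$ is a constant plus a multiple of $u$, so (4) holds for agent 1 on $\mathcal S_0$.

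Step 2, applied on $\mathcal S_0$, gives $\tilde\lambda_1=\tilde\lambda_3=0$. Thus $x_3$ is constant, and (3) becomes
$$(\tilde r_1-r_1)(s,a)=c\,\big(1-\gamma\theta_{g,1}(s,a)\big)u(s)+\text{const}$$
for some scalar $c$. In particular, $x_1$ is constant on $\mathcal S_0$.

Agent 2's equations say that $x_2+\tilde\lambda_2x_k+\delta_2\eta_k$ is constant for $k=1,3$. Their difference on $\mathcal S_0$ gives $\delta_2=0$. The case $k=3$ then makes $x_2$ constant, and the case $k=1$ makes $\varepsilon x_1$ constant on all of $\mathcal S$. Since $1-\gamma\theta_{g,1}>0$, this forces $c=0$. So $\tilde\lambda=\lambda$, and all rewards agree up to constants. ∎

### Proof of Proposition 3

The determinant of each group's system in (M) is a polynomial in $\lambda$ that equals 1 at $\lambda=0$. So (M) holds almost everywhere.

Fix $g=B\cup\{p\}$, $g'=B\cup\{q\}$ and $i\in B$. There are finitely many such choices. Condition (P) follows from

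> (P′) the $2n+1$ vectors $\mathbf 1$, $(y_{g,k})_{k\in g}$, $(y_{g',k})_{k\in g'}$ are linearly independent.

Each of (R+) and (P′) says that a sum of squared minors is non-zero. This sum is a polynomial in the *equilibrium tuple* $(\mathcal T,r,\lambda,\boldsymbol\pi_g,\boldsymbol\pi_{g'})$.

We will cover all equilibrium tuples by an analytic map from a convex set of dimension $\dim\Theta$, and exhibit one tuple for each condition. This suffices. An analytic function on a connected open set either vanishes identically or has a null zero set [3], and smooth maps between spaces of equal dimension send null sets to null sets.

**The map for small $\beta$.** A group's joint best-response map is analytic in $(\boldsymbol\pi,\mathcal T,\beta r,\lambda)$. At $\beta r=0$, it always returns the uniform policy. By compactness, its derivative in $\boldsymbol\pi$ has norm below $1/2$ throughout $\Theta$ once $\beta$ is small. It is then a contraction on the convex set of joint policies. Its fixed point is unique, and analytic on $\Theta$ by the implicit function theorem.

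**The map for $n=2$.** Use the coordinates
$$(\mathcal T,\ \lambda,\ r_i,\ \pi_{g,p},\ y_{g,p},\ \pi_{g',q},\ y_{g',q}),$$
with positive policies and arbitrary payoff vectors. A policy and a payoff together have $|\mathcal S||\mathcal A|$ coordinates, as a reward does, so the dimension is $\dim\Theta$.

These coordinates determine agent $i$'s two best responses, and hence its payoffs. Averaging (2) over $p$'s actions gives
$$V_{g,p}=(I-\gamma\mathcal T^{\boldsymbol\pi_g})^{-1}\big(y_{g,p}+\lambda_py_{g,i}+\beta^{-1}\mathcal H(\pi_{g,p})\big).$$
Equation (2) then determines $r_p$, and likewise $r_q$. Each operation is analytic, and every equilibrium tuple is recovered from its own coordinates.

**A tuple satisfying (R+).** Use the construction of Proposition 2(b), with $r_0$ inside the reward range, small $\varepsilon_i$, and any admissible $\lambda$.

**A tuple satisfying (P′).** Adding constants to rewards affects neither QREs nor (P′), so assume that the reward range contains $[0,\varepsilon]$ with $\varepsilon>0$. Choose every $\lambda_k\ne0$.

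Take absorbing states $t_0,\dots,t_{n+1}$ and one state $d_j$ for each $j\in B$. Any further states are absorbing. From $d_j$, move to $t_p$ with probability equal to the fraction of players choosing a fixed action $a^*$, and otherwise to $t_0$. Each agent $k$ earns $\varepsilon$ in $t_k$, and each $j\in B$ earns $\varepsilon$ for playing $a^*$ in $d_j$. All other intrinsic rewards are zero.

Play is uniform in absorbing states. At $d_j$, agent $j$'s advantage for $a^*$ over any other action is
$$\varepsilon+\frac{\gamma\mu_j\varepsilon}{n(1-\gamma)}\ \text{ in }g,\qquad\text{and}\qquad\varepsilon\ \text{ in }g'.$$
Hence $y_{g,j}(d_j)\ne y_{g',j}(d_j)$.

Suppose that $c_0\mathbf 1+\sum_{k\in g}c_ky_{g,k}+\sum_{k\in g'}c_k'y_{g',k}=0$. Evaluating at $t_0$, $t_p$ and $t_q$ gives $c_0=c_p=c_q'=0$. For $j\in B$, evaluating at $t_j$ gives $c_j'=-c_j$, and evaluating at $d_j$ then gives $c_j=0$. This proves (P′).

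Thus (R+), (P) and (M) hold almost everywhere. Theorem 1 gives identifiability there, and (R+) gives (R). ∎
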